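\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\qed}{\hfill\mbox{$\Box$}\par\medskip}
\newcommand{\pf}[1]{\par\medskip\noindent{\bf Proof of #1:}\ }
\newcommand{\nt}{\mathit{not}\ }
\newcommand{\pos}{\mathit{pos}}
\newcommand{\ngt}{\mathit{neg}}
\newcommand{\head}{\mathit{head}}
\newcommand{\At}{\mathit{At}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Local Dependency Graphs and Stable Models of Logic Programs with Arbitrary Constraint Atoms in Rule Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
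This paper asks which cycles of a dependency graph can be responsible for a
program having no stable model, or several. We consider finite propositional
programs with atomic heads and arbitrary constraint atoms in rule bodies, under
the semantics of Shen, You and Yuan. Normal programs are a special case.
The abstract satisfiable sets of the constraint atoms give each interpretation
its own local dependency graph. We obtain two results.
First, if no local graph has a cycle through a negative edge, then the program
has exactly one stable model. A refinement characterizes the normal programs that
keep a unique stable model under all deletions of rules and additions of facts.
Second, every program without stable models, whatever its size, has an odd cycle
in the union of three local graphs. One local graph is not enough, and we leave
open whether two are. A stronger form of the theorem counts only edges that leave
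true atoms and sets aside negative self-loops. In that form the number three is
optimal.
\end{abstract}

\section{Introduction}
\label{sec-intro}

In answer set programming, the standard guarantees on the number of stable
models are read from the dependency graph. A finite normal program has a stable
model if it is {\em call-consistent}, i.e., if no cycle has an odd number of
negative edges \citep{Dung92,Fages94,PY97}. It has at most one stable model if no
cycle has a positive even number of negative edges \citep{YY94,LZ04,TBSF25}.
It has exactly one if it is {\em stratified}, i.e., if no cycle has a negative
edge \citep{ABW88,GL88}.

\citet{SYY09} brought guarantees of this kind to programs whose rule bodies
contain arbitrary constraint atoms \citep{MT04,SPT07}. They represent a constraint
atom by the maximal intervals of its admissible solutions, and they use these
intervals in two ways. Their reduct with respect to an interpretation $I$ keeps
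only the intervals that cover $I$, called abstract satisfiable sets. Their
dependency graph collects the edges of all intervals at once.

The second construction forgets information that the first one uses. A
constraint may depend on one atom in one situation and on another atom in a
different situation. A cycle of the dependency graph can therefore be assembled
from dependencies that are never in force together. Let us call the graph
obtained from the abstract satisfiable sets at $I$, in the rules whose bodies $I$
satisfies, the {\em local dependency graph} at $I$. We ask:
\begin{quote}
If a program has no stable model, or several, how many interpretations are
needed to exhibit a cycle of the kind that the classical theorems predict?
\end{quote}

The classical theorems supply one interpretation for each edge of the cycle, and
graph theory alone gives no constant bound. Indeed, for every $k$ we exhibit a
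program whose dependency graph is strongly connected and has odd cycles, although
the union of any $k$ of its local graphs is acyclic. Nevertheless, the answer to
the question is bounded by an absolute constant.

Our contributions concern finite propositional programs with atomic rule heads.
They are as follows.
\begin{itemize}
\item
One interpretation suffices for even cycles and for stratification. A program
with two stable models has an even cycle through negation in a single local
graph. If no local graph has a cycle through negation, there is exactly one stable
model, even though the well-founded model may leave every atom undefined.
\item
We characterize exactly when uniqueness of the stable model survives all
deletions of rule instances and additions of facts.
\item
Three interpretations suffice for odd cycles. This is our main result. It holds
even if an interpretation contributes only the edges that leave its true atoms,
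provided that no local graph has a negative self-loop. In this stronger form
three cannot be lowered. Without the restriction to true atoms, we show that the
optimal number is two or three, and we do not determine which.
\end{itemize}
To our knowledge, the existence results are new even for normal programs.
Their closest relatives are in the theory of Boolean networks, from which we
borrow a parity argument \citep{Richard15} and the idea of a counterexample
\citep{Ruet17}.

Section \ref{sec-prelim} recalls the semantics, and Section \ref{sec-local}
defines local dependency graphs. Section \ref{sec-one} presents the results that
need one interpretation, and Section \ref{sec-three} the result that uses three.
Section \ref{sec-rel} compares them with earlier work, and Section
\ref{sec-concl} lists open problems. All proofs are collected in the Appendix.

\section{Preliminaries}
\label{sec-prelim}

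We follow \citet{SYY09}. An {\em interpretation} is a set of atoms, and $I\sd J$
denotes symmetric difference. A {\em constraint atom} ({\em c-atom}) is a pair
$A=(A_d,A_c)$, where $A_d$ is a finite set of atoms and $A_c\subseteq 2^{A_d}$.
We write $I\models A$ if $I\cap A_d\in A_c$.

For disjoint $W,V\subseteq A_d$, the {\em prefixed power set} $W\uplus V$ is the
family of sets $S$ with $W\subseteq S\subseteq W\cup V$. It is said to {\em cover}
these sets. The {\em abstract representation} $A_c^*$ consists of the
inclusion-maximal prefixed power sets contained in $A_c$. A member of $A_c^*$ that
covers $I\cap A_d$ is an {\em abstract satisfiable set} of $A$ w.r.t.\ $I$. One
exists if and only if $I\models A$.

A {\em basic program} is a finite set of rules
\begin{equation}
\label{eq-rule}
u\leftarrow A_1,\ldots,A_n
\end{equation}
where $u$ is an atom and the $A_i$ are c-atoms. From now on, {\em program} means
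basic program. An integrity constraint is encoded, as usual, by a rule whose fresh
head occurs negated in its body. We write $\At(P)$ for the set of atoms of $P$ and
consider only interpretations contained in $\At(P)$. A normal program is a basic
program, with the literals $a$ and $\nt a$ read as $(\{a\},\{\{a\}\})$ and
$(\{a\},\{\emptyset\})$.

An {\em instance} of rule (\ref{eq-rule}) is obtained by choosing one
$W_i\uplus V_i\in (A_i)_c^*$ for each $i$. It is the normal rule $r$ with
$\head(r)=u$ whose positive and negative body atoms are
\[
\pos(r)=\bigcup_i W_i,\qquad
\ngt(r)=\bigcup_i \big((A_i)_d\setminus(W_i\cup V_i)\big).
\]
We say that $r$ {\em mentions} the atoms in $\pos(r)\cup\ngt(r)$. It is
{\em applicable} in $I$ if $\pos(r)\subseteq I$ and $\ngt(r)\cap I=\emptyset$.
This happens exactly when each chosen $W_i\uplus V_i$ is an abstract satisfiable
set w.r.t.\ $I$. The only instance of a normal rule is the rule itself.

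Once its auxiliary atoms are eliminated, the generalized Gelfond-Lifschitz
transformation of \citet{SYY09} turns a basic program $P$ into the {\em reduct}
\[
P^I=\{\head(r)\leftarrow\pos(r)\mid r \mbox{ is an instance of a rule of $P$
applicable in } I\}.
\]
$I$ is a {\em stable model} of $P$ if it is the least model of $P^I$. This agrees
with the semantics of \citet{SPT07} and, for normal programs, with that of
\citet{GL88}. We use the following form of the characterization by \citet{Fages94}.

\begin{lemma}
\label{lem-just}
$I$ is a stable model of $P$ if and only if both of the following hold.
\begin{enumerate}
\item[{\rm (S1)}] The head of every instance applicable in $I$ belongs to $I$.
\item[{\rm (S2)}] Each $a\in I$ can be given an instance $r_a$ with head $a$ that
is applicable in $I$, and a natural number $\ell(a)$, so that $\ell(b)<\ell(a)$ for
all $b\in\pos(r_a)$.
\end{enumerate}
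\end{lemma}

We call a choice of instances and levels as in (S2) a {\em justification} of $I$.

The {\em dependency graph} $G_P$ has vertex set $\At(P)$. For each rule
(\ref{eq-rule}), each $i$ and each $W\uplus V\in(A_i)_c^*$, it has a positive edge
$u\rightarrow^+v$ for every $v\in W$, and a negative edge $u\rightarrow^-v$ for
every $v\in(A_i)_d\setminus(W\cup V)$. A walk is {\em odd} or {\em even} according
to its number of negative edges. A {\em cycle} is a nonempty closed walk without
repeated vertices. Every nonempty closed walk decomposes into cycles, so an odd
closed walk contains an odd cycle.

\section{Local Dependency Graphs}
\label{sec-local}

We now restrict the dependency graph to the part of the program that a given
interpretation uses.

\begin{definition}
\label{def-local}
Let $P$ be a program and $I$ an interpretation.
\begin{enumerate}
\item
The {\em local dependency graph} $G_P(I)$ is defined like $G_P$, using only the
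rules whose bodies $I$ satisfies and only the abstract satisfiable sets w.r.t.\
$I$.
\item
The {\em support graph} $H_P(I)$ consists of those edges $u\rightarrow^\pm v$ of
$G_P(I)$ for which $u\in I$.
\end{enumerate}
\end{definition}

Equivalently, each instance $r$ applicable in $I$ gives $G_P(I)$ positive edges
from $\head(r)$ to $\pos(r)$ and negative edges from $\head(r)$ to $\ngt(r)$.
Clearly $H_P(I)\subseteq G_P(I)\subseteq G_P$.

\begin{example}
{\rm
Consider the rule $q\leftarrow A$, where $A$ is the aggregate
$\mbox{SUM}(\{X\mid p(X)\})\geq1$ over $p(-1),p(1),p(2)$ used by \citet{SYY09}.
Here
\[
A_c^*=\{\{p(1)\}\uplus\{p(2)\},\ \{p(2)\}\uplus\{p(-1),p(1)\}\}.
\]
The local graph at $\{p(1)\}$ has the edges $q\rightarrow^+p(1)$ and
$q\rightarrow^-p(-1)$. The local graph at $\{p(2)\}$ has only
$q\rightarrow^+p(2)$, and the one at $\emptyset$ has no edges.
}
\end{example}

\begin{example}
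\label{ex-six}
{\rm
Let $P_1$ have the following rules for $i=0,1,2$, with indices modulo $3$:
\[
y_i\leftarrow\nt t_i.\qquad\qquad
t_i\leftarrow(\{y_{i+1},y_{i+2}\},\{\{y_{i+1}\}\}).
\]
The c-atom says that $y_{i+1}$ is true and $y_{i+2}$ is false; this pattern is
taken from \citet[Example 1]{Richard15}. The graph $G_{P_1}$ is strongly connected.
It contains the odd cycle
\[
y_0\rightarrow^-t_0\rightarrow^+y_1\rightarrow^-t_1\rightarrow^-y_0,
\]
and its six negative edges form an even cycle. The well-founded model
\citep{VRS91} of the corresponding normal program leaves all atoms undefined.
However, no interpretation satisfies two of the three c-atoms, while every cycle
passes through at least two of the $t_i$. Hence all local graphs are acyclic.
}
\end{example}

Our proofs compare interpretations in pairs. The {\em difference graph}
$D_P(I,J)$ is the subgraph of $H_P(I)\cup H_P(J)$ induced by $I\sd J$. Its two
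{\em sides} are $I\setminus J$ and $J\setminus I$.

\begin{lemma}
\label{lem-sides}
A walk in $D_P(I,J)$ is even if and only if its ends lie on the same side.
\end{lemma}

\section{Properties based on a Single Interpretation}
\label{sec-one}

The cycles found in this section lie in one local graph. They also have no
shortcuts through the instances that produce them.

\begin{definition}
A {\em bare cycle} of $P$ is a sequence $r_1,\ldots,r_m$ ($m\geq1$) of instances
with distinct heads $u_1,\ldots,u_m$ such that
\begin{enumerate}
\item all $r_i$ are applicable in one interpretation, and
\item among $u_1,\ldots,u_m$, the instance $r_i$ mentions exactly $u_{i+1}$,
where $u_{m+1}=u_1$.
\end{enumerate}
We apply the words odd and even, and speak of its atoms and edges, by reference
to the cycle $u_1\rightarrow\cdots\rightarrow u_m\rightarrow u_1$ that these
instances produce.
\end{definition}

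\begin{theorem}
\label{th-two}
If $I$ and $J$ are distinct stable models of a basic program $P$, then $P$ has an
even bare cycle that has a negative edge and whose atoms all lie in $I\sd J$.
\end{theorem}

\begin{theorem}
\label{th-none}
If a basic program has no stable model, then it has a bare cycle with a negative
edge.
\end{theorem}

Both proofs rest on the next lemma, which replaces two interpretations by one.

\begin{lemma}
\label{lem-merge}
Let $I\neq J$. For each $a\in I\sd J$, let $\varphi_a$ be a conjunction of literals
that is true in exactly one of $I$ and $J$. Then there are an interpretation $L$
and distinct atoms $a_1,\ldots,a_m\in I\sd J$ ($m\geq1$) such that, for each $i$,
$L\models\varphi_{a_i}$ and $\varphi_{a_i}$ mentions $a_{i+1}$, where $a_{m+1}=a_1$.
\end{lemma}

Call $P$ {\em pointwise stratified} if no $G_P(I)$ has a cycle with a negative
edge. For a normal program this says that, in each interpretation, the rules with
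true bodies form a stratified program. The two theorems give the following at
once.

\begin{corollary}
\label{cor-strat}
Every pointwise stratified basic program has exactly one stable model.
\end{corollary}

The corollary applies to Example \ref{ex-six}, whose stable model is
$\{y_0,y_1,y_2\}$.

By Theorem \ref{th-two}, two stable models must differ on any set that meets all
the cycles described there. This bounds their number.

\begin{corollary}
\label{cor-count}
If a set $F$ of atoms meets every even bare cycle of $P$ that has a negative edge,
then $P$ has at most $2^{|F|}$ stable models.
\end{corollary}

Like the classical conditions, ours are preserved when rules are removed or facts
are added. Among conditions with this property, the ones in terms of bare cycles
are the weakest possible. To state this, call a program a {\em variant} of $P$ if
it consists of some instances of rules of $P$ together with some facts.

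\begin{theorem}
\label{th-char}
Let $P$ be a basic program.
\begin{enumerate}
\item[{\rm (1)}] Every variant of $P$ has at most one stable model if and only if
$P$ has no even bare cycle with a negative edge.
\item[{\rm (2)}] Every variant of $P$ has exactly one stable model if and only if
$P$ has no bare cycle with a negative edge.
\end{enumerate}
\end{theorem}

\section{A Generalization of Call-Consistency}
\label{sec-three}

One might expect that the cycle in Theorem \ref{th-none} can be chosen odd. The
next example, modelled on the counterexample of \citet{Ruet17} for Boolean
networks, shows that it cannot.

\begin{example}
\label{ex-eight}
{\rm
Let $P_2$ have the following rules for $i=0,1,2,3$, with indices modulo $4$:
\[
a_i\leftarrow\nt b_{i+1},\ \nt a_{i+2}.\qquad\qquad b_i\leftarrow a_i.
\]
In a stable model, the set $S$ of indices of true atoms $a_i$ would satisfy
$i\in S$ if and only if $i+1,i+2\notin S$. This forces $|S|\leq1$ and excludes
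$S=\emptyset$. It also excludes $S=\{j\}$, which would give $j+1\in S$. So $P_2$ has
no stable model.

A cycle of $G_{P_2}$ moves among the $a_i$ by steps of $1$ or $2$, with one negative
edge per step. An odd cycle therefore takes three steps and has the form
\[
a_i\rightarrow^-b_{i+1}\rightarrow^+a_{i+1}\rightarrow^-b_{i+2}
\rightarrow^+a_{i+2}\rightarrow^-a_i.
\]
Its first edge is in $G_{P_2}(I)$ only if $a_{i+2}\notin I$, and its fourth only if
$a_{i+2}\in I$. So no local graph has an odd cycle.
}
\end{example}

\subsection{Three interpretations suffice}

The following is the main result of the paper.

\begin{theorem}
\label{th-main}
Let $P$ be a basic program without stable models. Then at least one of the
following holds.
\begin{enumerate}
\item[{\rm (1)}] Some $G_P(I)$ has a negative self-loop $u\rightarrow^-u$.
\item[{\rm (2)}] There are interpretations $I,J,K$ such that
$H_P(I)\cup H_P(J)\cup H_P(K)$ has an odd cycle.
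\end{enumerate}
\end{theorem}

Call $P$ {\em $k$-wise call-consistent} if no union of at most $k$ local
dependency graphs has an odd cycle. A call-consistent program is $k$-wise
call-consistent for every $k$. Since $H_P(I)\subseteq G_P(I)$, we obtain:

\begin{corollary}
\label{cor-three}
Every $3$-wise call-consistent basic program has a stable model.
\end{corollary}

The proof of Theorem \ref{th-main} adds the rules of one atom at a time and treats
the remaining atoms as inputs. For $U\subseteq\At(P)$ and
$X\subseteq\At(P)\setminus U$, let $P[U,X]$ consist of the rules of $P$ with heads
in $U$, together with a fact for each atom of $X$. Every stable model $M$ of
$P[U,X]$ satisfies $M\setminus U=X$.

It does not suffice to know that every $P[U,X]$ has a stable model. The models for
two inputs could differ merely because they resolve some even cycle in opposite
ways. We therefore choose models for all inputs together, so that every
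difference can be traced to a difference of the inputs.

\begin{definition}
\label{def-coherent}
A {\em coherent selection} for $U$ assigns to each $X\subseteq\At(P)\setminus U$ a
stable model $\sigma(X)$ of $P[U,X]$, in such a way that for all $X$ and $Y$, every
atom of $\sigma(X)\sd\sigma(Y)$ has a walk (possibly empty) in
$D_P(\sigma(X),\sigma(Y))$ to an atom of $X\sd Y$.
\end{definition}

\begin{lemma}
\label{lem-coherent}
If neither {\rm (1)} nor {\rm (2)} of Theorem \ref{th-main} holds for $P$, then
every $U\subseteq\At(P)$ has a coherent selection.
\end{lemma}

Each step of the induction compares at most three interpretations, which is why
the bound does not grow with the program.

\subsection{Sharpness and scope}

The number three in Theorem \ref{th-main} is optimal.

\begin{example}
\label{ex-triangle}
{\rm
The program $\{a\leftarrow\nt b.\ \ b\leftarrow\nt c.\ \ c\leftarrow\nt a.\}$ has no
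stable model and no self-loop. An edge $u\rightarrow^-v$ belongs to the support
graph at $I$ only if $u\in I$ and $v\notin I$. So each support graph contains at
most one of the three edges of the only cycle.
}
\end{example}

For Corollary \ref{cor-three} we know less. Example \ref{ex-eight} shows that $3$
cannot be replaced by $1$, and we do not know whether it can be replaced by $2$.

The next result shows that our theorems cannot be obtained by applying the
classical ones after splitting a program into strongly connected components
\citep{LT94} or simplifying it by its well-founded model. In particular, a
strongly connected dependency graph with odd cycles need not contain one that is
covered by few local graphs.

\begin{proposition}
\label{prop-girth}
For every $k\geq1$ there is a normal program $P$, with one rule for each atom,
such that
\begin{enumerate}
\item[{\rm (1)}] $G_P$ is strongly connected and has an odd cycle;
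\item[{\rm (2)}] the well-founded model of $P$ leaves every atom undefined;
\item[{\rm (3)}] the union of any $k$ local dependency graphs of $P$ is acyclic.
\end{enumerate}
\end{proposition}

The weaker hypotheses are, however, harder to test than the classical ones.

\begin{proposition}
\label{prop-conp}
For normal programs, deciding pointwise stratification and deciding $3$-wise
call-consistency are both coNP-complete.
\end{proposition}

\section{Related Work}
\label{sec-rel}

Earlier results fall into two groups: conditions on the dependency graph of a
logic program, and conditions on the local interaction graphs of a Boolean
network.

Representative results of the {\em first} group were recalled in the Introduction.
\citet[Theorem 7.2]{SYY09} prove, for basic programs, that call-consistency gives a
stable model, that two stable models require an even cycle, and that acyclicity
gives a unique stable model. Corollary \ref{cor-three}, Theorem \ref{th-two} and
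Corollary \ref{cor-strat} strengthen these statements. Their fourth statement
concerns supported models. For normal programs a version of it relative to one
interpretation is well known \citep{Fages94,EL03}, so we have not treated it.

\citet{LZ04} study programs with few odd or even cycles, and \citet{Cos06}
characterizes the existence of stable models through the way cycles constrain one
another. \citet{MKH13} refine stratification by testing, for two rules at a time,
whether one can affect the other. \citet{TBSF25} transfer results on Boolean
networks to normal programs. Among other things they bound the number of stable
models by means of a set of atoms that meets all even cycles of the dependency
graph, in analogy with \citet{Aracena08}. Corollary \ref{cor-count} needs to meet
only the even bare cycles that have a negative edge. Their results also cover
regular and partial stable models, which we do not consider.

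The {\em second} group concerns maps $f:\{0,1\}^n\rightarrow\{0,1\}^n$. The local
interaction graph at $x$ records which components of $f(x)$ change when one
component of $x$ is flipped. \citet{SD05} prove that $f$ has a unique fixed point if
all these graphs are acyclic. \citet{RRT08} prove that it has at most one if none
has an even cycle. These graphs differ from ours in both directions. They may have
edges at rules with false bodies, and they omit atoms that occur in some, but not
all, of the abstract satisfiable sets at $x$.

The closest predecessor of Section \ref{sec-one} is \citet{Richard15}. He shows that
a network has a unique fixed point in every subnetwork exactly when it has no
even- or odd-self-dual subnetwork. The counting step in our proof of Lemma
\ref{lem-merge} is his, and the pairs that we call twins there are the
obstructions in the characterization of unique sink orientations by \citet{SW01}.
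For {\em and-nets}, in which every component is a conjunction of literals, Richard
also shows that the relevant subnetworks are single cycles. This is the analogue
of Theorem \ref{th-char} for supported models of programs with one normal rule per
atom, and Theorem \ref{th-two} can also be deduced from it after justifications
have been chosen. Theorem \ref{th-none} must in addition deal with several rules per
atom, and must produce a stable model while positive cycles are unrestricted.

For odd cycles, \citet{Ruet17} constructs an and-net with no fixed point and no
local odd cycle; see also \citet{TFC19}. Positive results are known under
restrictions. \citet{Richard11} finds a local odd cycle in every non-expansive
network without fixed points. Like our induction, his proof compares two states
that disagree on a distinguished component. \citet{RR13} find, in every and-net
without fixed points, an odd cycle that is not made non-local by a vertex of the
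cycle itself; conflicts through other vertices are not controlled.
Corollary \ref{cor-three} takes all conflicts into account. If $P$ is the normal
program of an and-net, then its stable models are fixed points, and $G_P(I)$ is, up
to the direction of edges, a subgraph of the local interaction graph at $I$. Hence
every and-net without fixed points has an odd cycle in the union of three local
interaction graphs. We make no such claim about the local interaction graphs of
general networks.

\section{Conclusions and Future Work}
\label{sec-concl}

Abstract satisfiable sets tell us which dependencies of a basic program are in
force together. We have shown that a cycle can be ignored in the classical
criteria unless very few interpretations put all its edges in force. One
interpretation is enough in the criteria for at most one and for exactly one
stable model, and three are enough in the criterion for existence.

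Three questions remain. The first is whether every $2$-wise call-consistent
program has a stable model. The second is whether the stable model of a pointwise
stratified normal program can be computed in polynomial time; our proofs give
only exponential procedures. The third is how to extend the results to rules with
disjunctions of c-atoms in their heads.

\appendix
\section{Proof of Theorems and Lemmas}

A program and the set of its instances have the same reducts, the same edges in
their local and support graphs, the same bare cycles and the same variants.
Throughout the Appendix we therefore assume that $P$ is normal. We abbreviate
$X\cup\{u\}$ by $X+u$ and omit the subscript $P$ from $G_P(I)$, $H_P(I)$ and
$D_P(I,J)$.

\pf{Lemma \ref{lem-just}}
Condition (S1) says that $I$ is a model of $P^I$. If $I$ is the least model, let
$\ell(a)$ be the stage at which $a$ is first derived from $P^I$, and let $r_a$ be a
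rule that derives it at that stage. This gives (S2). Conversely, (S2) implies, by
induction on $\ell$, that $I$ is contained in every model of $P^I$.
\qed

\pf{Lemma \ref{lem-sides}}
Consider an edge of $D(I,J)$ from $u$ to $v$, say with $u\in I\setminus J$. It
belongs to $H(I)$, so it comes from a rule applicable in $I$. If it is positive,
then $v\in I$, and so $v\in I\setminus J$. If it is negative, then $v\notin I$, and so
$v\in J\setminus I$. Thus exactly the negative edges change sides.
\qed

\pf{Lemma \ref{lem-merge}}
For an interpretation $L$, put
\[
f(L)=\{a\in I\sd J\mid L\models\varphi_a\},\qquad s(L)=L\sd f(L).
\]
Call distinct interpretations $X$ and $Y$ {\em twins} if
$X\sd Y\subseteq f(X)\sd f(Y)$. Equivalently, $s(X)$ and $s(Y)$ agree on $X\sd Y$. By
hypothesis $I$ and $J$ are twins. Choose twins $X,Y$ for which $T=X\sd Y$ is as small
as possible. Then $\emptyset\neq T\subseteq I\sd J$.

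Let $\cal C$ be the set of interpretations that agree with $X$ outside $T$. For
$E\subseteq T$, let $n(E)$ be the number of $L\in\cal C$ with $s(L)\cap T=E$.

Fix $v\in T$, and split $\cal C$ into two halves according to the value of $v$. Two
distinct members of the same half are not twins, by the minimality of $T$. So the
map $L\mapsto s(L)\cap(T\setminus\{v\})$ is injective on each half. By counting, it
maps each half bijectively onto $2^{T\setminus\{v\}}$. Therefore
\[
n(E)+n(E\sd\{v\})=2\qquad\mbox{for all $E\subseteq T$ and $v\in T$.}
\]
The set $E_0=s(X)\cap T=s(Y)\cap T$ has $n(E_0)\geq2$. It follows that $n(E)=2$ when
$|E\sd E_0|$ is even, and $n(E)=0$ otherwise. Hence $|s(L)\cap T|$ has the same
parity for all $L\in\cal C$. Since $f(L)=L\sd s(L)$, the parity of $|f(L)\cap T|$
changes whenever $L\in\cal C$ is changed at one atom of $T$.

Choose $L\in\cal C$ for which $Z=f(L)\cap T$ is as large as possible. For every
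$v\in T$ we then have $|f(L\sd\{v\})\cap T|<|Z|$. So $Z$ is nonempty, and for every
$v\in Z$ there is an $a\in Z$ such that $\varphi_a$ is true in $L$ and false in
$L\sd\{v\}$. This $\varphi_a$ mentions $v$. Thus, in the graph on $Z$ with an edge
from $a$ to $v$ whenever $\varphi_a$ mentions $v$, every vertex has an incoming edge.
This graph has a cycle, which gives the required atoms.
\qed

The proofs of the theorems use two more lemmas.

\begin{lemma}
\label{lem-bare}
Let $R\subseteq P$ be a set of rules with distinct heads such that $G_R$ has no
cycle consisting of positive edges. If $G_R(L)$ has a cycle for some $L$, then $R$
contains a bare cycle with a negative edge.
\end{lemma}

\noindent{\bf Proof:}
Take a shortest cycle $u_1\rightarrow\cdots\rightarrow u_m\rightarrow u_1$ of
$G_R(L)$. The rule $r_i\in R$ with head $u_i$ is applicable in $L$. If $r_i$ mentioned
an atom $u_j$ other than $u_{i+1}$, the edge from $u_i$ to $u_j$ would close a shorter
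cycle. So $r_1,\ldots,r_m$ is a bare cycle. By hypothesis its edges are not all
positive.
\qed

Let $u\notin U$ and $X\subseteq\At(P)\setminus(U+u)$. Let $J$ be a stable model of
$P[U,X]$, with a justification $(r_a)_{a\in J}$. Suppose that a rule $r_u\in P$ with
head $u$ is applicable in $J$. The {\em derivation} of $u$ determined by these
choices is the least set $\Delta$ of rules such that $r_u\in\Delta$, and
$r_b\in\Delta$ whenever $r\in\Delta$ and $b\in\pos(r)$.

All rules of $\Delta$ are applicable in $J$ and belong to $P[U+u,X]$. Those with
nonempty bodies belong to $P$ and have their heads in $U+u$. The head of each rule
of $\Delta$ is reached from $u$ along positive edges of rules of $\Delta$.

\begin{lemma}
\label{lem-ext}
Let $J$ be a stable model of $P[U,X]$ and $K$ a stable model of $P[U,X+u]$.
\begin{enumerate}
\item[{\rm (1)}] If no rule of $P$ with head $u$ is applicable in $J$, then $J$ is a
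stable model of $P[U+u,X]$.
\item[{\rm (2)}] Otherwise let $\Delta$ be a derivation of $u$ as above. If all
rules of $\Delta$ are applicable in $K$, then $K$ is a stable model of $P[U+u,X]$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:}
(1) The programs $P[U,X]$ and $P[U+u,X]$ have the same reduct w.r.t.\ $J$.

(2) Let $M$ be the least model of $P[U+u,X]^K$. Since $K$ is a model of
$P[U,X+u]^K$ and contains $u$, it is a model of $P[U+u,X]^K$. So $M\subseteq K$. By
induction on the levels of the justification, the head of every rule of
$\Delta\setminus\{r_u\}$ is in $M$. Hence $u\in M$. Then $M$ is a model of
$P[U,X+u]^K$, and so $K\subseteq M$.
\qed

\pf{Theorem \ref{th-two}}
Fix justifications of $I$ and $J$. For $a\in I\setminus J$, let $r_a$ be the rule
given to $a$ by the justification of $I$. It is applicable in $I$ and, by (S1), not
in $J$. Choose $r_a$ symmetrically for $a\in J\setminus I$, and let
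$R=\{r_a\mid a\in I\sd J\}$.

Every cycle of $G_R$ lies in $D(I,J)$, so it is even by Lemma \ref{lem-sides}. A
positive edge of such a cycle stays on one side and lowers the level. So no cycle
of $G_R$ consists of positive edges. Apply Lemma \ref{lem-merge} with $\varphi_a$ the
body of $r_a$. It gives a cycle in some $G_R(L)$, and Lemma \ref{lem-bare} completes
the proof.
\qed

\pf{Theorem \ref{th-none}}
Assume that $P$ has no bare cycle with a negative edge. We prove by induction on
$|U|$ that every $P[U,X]$ has a stable model. The case $U=\At(P)$ then gives a stable
model of $P$. For $U=\emptyset$ the stable model is $X$.

For the step, let $u\notin U$ and $X\subseteq\At(P)\setminus(U+u)$. Take stable
models $J$ of $P[U,X]$ and $K$ of $P[U,X+u]$, and a justification $(r_a)_{a\in J}$ of
$J$. By Lemma \ref{lem-ext} we are done, unless there are a rule $r_u$ applicable in
$J$ and a corresponding derivation $\Delta$ with some rule not applicable in $K$. We
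show that this is impossible.

For $a\in K\setminus(J+u)$, let $r_a$ be the rule given to $a$ by a fixed
justification of $K$. Put
\[
R=\{r_a\mid a\in(J\cup K)\setminus X\}\subseteq P.
\]
Order the atoms of $J\cup K$ as follows: first $J$ by its levels, then $u$, then
$K\setminus(J+u)$ by the levels of $K$. Every positive edge of $G_R$ leads to an
earlier atom. So no cycle of $G_R$ consists of positive edges.

Each $a\in J\sd K$ other than $u$ lies in $U$. Let $\varphi_a$ be the body of $r_a$. By
(S1), it is true in exactly one of $J$ and $K$. Let $\varphi_u$ be the conjunction of
the bodies of all rules of $\Delta$. It is true in $J$ and false in $K$. Lemma
\ref{lem-merge} now gives $L$ and $a_1,\ldots,a_m$.

If $a_i\neq u$, then $G_R(L)$ has an edge from $a_i$ to $a_{i+1}$. If $a_i=u$, then all
rules of $\Delta$ are applicable in $L$ and one of them mentions $a_{i+1}$. In that
case $G_R(L)$ has a nonempty walk from $u$ to $a_{i+1}$. So $G_R(L)$ has a nonempty
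closed walk, and hence a cycle. By Lemma \ref{lem-bare}, $P$ has a bare cycle with a
negative edge, contrary to the assumption.
\qed

\pf{Theorem \ref{th-char}}
A fact cannot occur in a bare cycle, so every bare cycle of a variant is a bare
cycle of $P$. The ``if'' parts therefore follow from Theorems \ref{th-two} and
\ref{th-none}.

Conversely, let $r_1,\ldots,r_m$ be a bare cycle with a negative edge, with heads
$u_1,\ldots,u_m$, all applicable in $L$. Consider the variant consisting of these
rules and the facts $L\setminus\{u_1,\ldots,u_m\}$. Each of its stable models agrees
with $L$ outside $\{u_1,\ldots,u_m\}$. In an interpretation that agrees with $L$
there, all body literals of $r_i$ hold, except possibly the literal $\lambda_i$ on
$u_{i+1}$.

Some $\lambda_i$ is negative, so the positive edges form no cycle. By Lemma
\ref{lem-just}, the stable models thus correspond to the solutions of the
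equivalences $u_i\leftrightarrow\lambda_i$ ($1\leq i\leq m$). There are two solutions
if the cycle is even, and none if it is odd.
\qed

\pf{Lemma \ref{lem-coherent}}
The hypothesis gives two facts.
\begin{enumerate}
\item[(a)] If a rule $r$ is applicable in some interpretation, then
$\head(r)\notin\ngt(r)$.
\item[(b)] No union of three support graphs contains an odd closed walk.
\end{enumerate}
We use induction on $|U|$. For $U=\emptyset$, take $\sigma(X)=X$.

Let $\sigma$ be a coherent selection for $U$, and let $u\notin U$. Say that
$Y\subseteq\At(P)\setminus(U+u)$ {\em fires} if some rule of $P$ with head $u$ is
applicable in $\sigma(Y)$. Define
\[
\sigma'(Y)=\left\{\begin{array}{ll}
\sigma(Y+u)&\mbox{if $Y$ fires,}\\
\sigma(Y)&\mbox{otherwise.}\end{array}\right.
\]
We show that $\sigma'$ is a coherent selection for $U+u$.

\medskip\noindent{\em Step 1: walks that return to $u$.}
Fix $Y$, and put $J=\sigma(Y)$ and $K=\sigma(Y+u)$. The two inputs differ only at
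$u$, and $u\in K\setminus J$. The coherence of $\sigma$ and Lemma \ref{lem-sides}
give:
\begin{enumerate}
\item[(c)] Every $z\in J\sd K$ has a walk to $u$ in $D(J,K)$. The walk is even if
$z\in K\setminus J$, and odd if $z\in J\setminus K$.
\end{enumerate}
Suppose that $r\in P$ is applicable in $J$ but not in $K$. Then $\pos(r)$ contains an
atom of $J\setminus K$, or $\ngt(r)$ contains an atom of $K\setminus J$. In the first
case a positive edge is followed by an odd walk to $u$. In the second case a
negative edge is followed by an even walk. Hence:
\begin{enumerate}
\item[(d)] If $r\in P$ is applicable in $J$ but not in $K$, there is an odd walk from
$\head(r)$ to $u$ whose first edge comes from $r$ and whose other edges lie in
$D(J,K)$.
\end{enumerate}

\noindent{\em Step 2: $\sigma'(Y)$ is a stable model of $P[U+u,Y]$.}
If $Y$ does not fire, this is Lemma \ref{lem-ext}(1). Suppose that $Y$ fires. Let
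$r_u$ be a rule with head $u$ applicable in $J$, and let $\Delta$ be a corresponding
derivation. By (a), $r_u$ is also applicable in $J+u$, so its edges lie in $H(J+u)$.
The edges of the other rules of $\Delta$ lie in $H(J)$.

Assume that some $r\in\Delta$ is not applicable in $K$. Its body is nonempty, so
$r\in P$. Follow positive edges of $\Delta$ from $u$ to $\head(r)$, and return to $u$
by (d). This is an odd closed walk in $H(J+u)\cup H(J)\cup H(K)$, contradicting (b).
So all rules of $\Delta$ are applicable in $K$, and Lemma \ref{lem-ext}(2) applies.
We record one consequence:
\begin{enumerate}
\item[(e)] The rule $r_u$ is applicable in both $J$ and $K$.
\end{enumerate}

\noindent{\em Step 3: $\sigma'$ is coherent.}
Let $X,Y\subseteq\At(P)\setminus(U+u)$. If both fire, or neither does, the required
walks exist by the coherence of $\sigma$, since $(X+u)\sd(Y+u)=X\sd Y$. So assume, by
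symmetry, that $Y$ fires and $X$ does not. Put
\[
I=\sigma(X)=\sigma'(X),\qquad J=\sigma(Y),\qquad K=\sigma(Y+u)=\sigma'(Y).
\]
By the coherence of $\sigma$, every atom of $I\sd K$ has a walk in $D(I,K)$ to
$(X\sd Y)+u$. It remains to find a walk in $D(I,K)$ from $u$ to $X\sd Y$. Note that
$u\in K\setminus I$.

The rule $r_u$ of Step 2 is applicable in $J$. It is not applicable in $I$, because
$X$ does not fire. So it mentions an atom $v_1\in I\sd J$. By the coherence of
$\sigma$, the graph $D(I,J)$ has a walk
\[
v_1\rightarrow v_2\rightarrow\cdots\rightarrow v_k
\qquad\mbox{with } v_k\in X\sd Y.
\]
Let $\pi_i$ be the walk $u\rightarrow v_1\rightarrow\cdots\rightarrow v_i$ whose
first edge comes from $r_u$. We prove by induction on $i$ that
\begin{equation}
\label{eq-claim}
\mbox{$J$ and $K$ agree on $v_i$, and $\pi_i$ is a walk in $D(I,K)$.}
\end{equation}
For $i=k$ this is the walk we need.

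By (e), $J$ and $K$ agree on all atoms that $r_u$ mentions. So $v_1\in I\sd K$, and the
edge from $u$ to $v_1$ lies in $H(K)$. This proves (\ref{eq-claim}) for $i=1$.

Assume (\ref{eq-claim}) for some $i<k$, and let $e$ be the edge of the walk from
$v_i$ to $v_{i+1}$. There are two cases.

\smallskip
{\em Case 1: $v_i\in J\setminus I$.}
Then $v_i\in K\setminus I$, so $\pi_i$ is even by Lemma \ref{lem-sides}. The edge $e$
comes from a rule $r$ with head $v_i$ that is applicable in $J$, and all edges of $r$
lie in $H(J)$. If $r$ were not applicable in $K$, then $\pi_i$ followed by the walk
in (d) would be an odd closed walk in $H(I)\cup H(J)\cup H(K)$, contradicting (b).

So $r$ is applicable in both $J$ and $K$. Hence $J$ and $K$ agree on $v_{i+1}$, which
therefore lies in $I\sd K$. As $e$ lies in $H(K)$, it is an edge of $D(I,K)$.

\smallskip
{\em Case 2: $v_i\in I\setminus J$.}
Then $v_i\in I\setminus K$, so $\pi_i$ is odd. The edge $e$ lies in $H(I)$. Suppose
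that $J$ and $K$ disagree on $v_{i+1}$.
\begin{itemize}
\item If $e$ is positive, then $v_{i+1}\in I\setminus J$, and so
$v_{i+1}\in K\setminus J$. By (c) there is an even walk from $v_{i+1}$ to $u$.
\item If $e$ is negative, then $v_{i+1}\in J\setminus I$, and so
$v_{i+1}\in J\setminus K$. By (c) there is an odd walk from $v_{i+1}$ to $u$.
\end{itemize}
Either way, $e$ followed by this walk is even. Together with $\pi_i$ it forms an odd
closed walk in $H(I)\cup H(J)\cup H(K)$, contradicting (b).

So $J$ and $K$ agree on $v_{i+1}$. Then $v_{i+1}\in I\sd K$, and $e$ is an edge of
$D(I,K)$.

\smallskip
In both cases (\ref{eq-claim}) holds for $i+1$. This completes the proof.
\qed

\pf{Theorem \ref{th-main}}
If neither (1) nor (2) holds, Lemma \ref{lem-coherent} gives a coherent selection
$\sigma$ for $U=\At(P)$. Then $\sigma(\emptyset)$ is a stable model of
$P[\At(P),\emptyset]=P$.
\qed

\pf{Proposition \ref{prop-girth}}
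We use the following result of \citet[Theorem 4.3]{AHL15}, which rests on a theorem
of \citet{Haight73}. For every positive integer $\kappa$ there is a finite digraph
that has no cycle of length less than $\kappa$ and in which every set of at most
two vertices has a common in-neighbour.

Take $\kappa=k+1$ and reverse all edges. The resulting digraph has no loops, and so
has at least two vertices. For distinct vertices $u,v$, choose a common
out-neighbour $c(u,v)=c(v,u)$. Among the sets of at least two vertices that are
closed under $c$, let $S$ be a minimal one. Let $F$ be the digraph on $S$ with the
edges $u\rightarrow c(u,v)$ for distinct $u,v\in S$. A strongly connected component
of $F$ with no outgoing edges has at least two vertices and is closed under $c$, so
it equals $S$. Thus $F$ is strongly connected, and all its cycles have more than $k$
vertices.

Let $P$ have the rules
\[
\begin{array}{ll}
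y_{u,v}\leftarrow\nt t_{c(u,v)}&\mbox{for each ordered pair of distinct }u,v\in S,\\[2pt]
t_u\leftarrow\bigwedge_{v\in S\setminus\{u\}}(y_{u,v}\wedge\nt y_{v,u})
&\mbox{for each }u\in S.
\end{array}
\]

(1) Each edge $u\rightarrow c(u,v)$ of $F$ gives an odd path from $t_u$ to
$t_{c(u,v)}$ through $y_{u,v}$, and an even one through $y_{v,u}$. These paths contain
all atoms, so $G_P$ is strongly connected. Any cycle of $F$ can be lifted to an odd
closed walk, so $G_P$ has an odd cycle.

(2) The standard Gelfond-Lifschitz reduct w.r.t.\ $\emptyset$ derives every atom. The
one w.r.t.\ $\At(P)$ is empty, since every rule has a negative literal. So the
alternating fixpoint leaves every atom undefined.

(3) The bodies of the rules for $t_u$ and $t_v$ conflict on $y_{u,v}$. In a union of
$k$ local graphs, therefore, at most $k$ atoms $t_u$ have outgoing edges. Every cycle
of $G_P$ projects to a cycle of $F$, and so passes through more than $k$ such atoms.
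\qed

\pf{Proposition \ref{prop-conp}}
A violation is witnessed by a cycle and one or three interpretations, so both
problems are in coNP. For hardness, take fresh atoms $c_1,\ldots,c_m$. Let
$\lambda_i$ be the literal $c_{i+1}$ for $i<m$, and let $\lambda_m$ be $\nt c_1$. These
literals are jointly satisfiable. In both programs below, the only cycle is the
odd cycle through $c_1,\ldots,c_m$.

Given a CNF with $m$ nonempty clauses, take a rule $c_i\leftarrow\lambda_i,\mu$ for
each literal $\mu$ of the $i$-th clause. The cycle lies in one local graph if and
only if the CNF is satisfiable.

Given an undirected graph on $\{1,\ldots,m\}$, take one rule for each $c_i$. Its body
contains $\lambda_i$, the literal $x_{ij}$ for each neighbour $j>i$, and the literal
$\nt x_{ji}$ for each neighbour $j<i$. A set of these rules is applicable in one
interpretation exactly when its indices form an independent set. So the cycle lies
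in a union of three local graphs if and only if the graph is $3$-colourable.
\qed

\end{document}
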